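\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\given}{\,|\,}
\newcommand{\law}{\mathsf{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Agreement on Rankings and Statistical Efficiency\\ under Approximate Sampling}
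\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande, Mossel and Sohn studied Bayesian agents who reach the posterior given all of their private signals by exchanging exact posterior samples. They asked what survives when the sampling is approximate. We study this question on finite connected networks with conditionally independent signals. The agents update correctly, but may know each other's samplers only through a prior.

Our main result is that a sampler need not be accurate at all, provided that it preserves order: in the long run, more probable states are announced more often and equally probable states equally often. With $n$ agents and $N$ states, each agent's limiting posterior is then within $\log n+2\log\log N+O(1)$ of the pooled posterior in expected Kullback--Leibler divergence, for every prior and signal structure. For $n\le\sqrt N$, a loss of $\log n+\log\log N-O(1)$ can occur. For continuous states, under an integrability condition, only the law of one scalar statistic can be wrong. For exponential families with natural parameter in all of $\R^d$ and a positive $C^1$ prior density, nothing is lost.

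In contrast, samplers with total variation error $\eps$ can lose about $\eps\log N$. We also bound the loss of language models that decode token by token at unknown temperatures, for exponential family signals.
\end{abstract}

\section{Introduction}\label{sec:intro}

How faithfully must agents report their beliefs in order to learn from one another?

The classical theory treats two extremes. In the \emph{belief model}, which goes back to \cite{Aumann,GP}, agents announce their posteriors. They come to agree, and with conditionally independent signals they agree on the \emph{pooled posterior}, the one given all of the signals \cite{DS,Ostrovsky,MST}. In the \emph{action model} they announce only a best guess. Neighbors still agree up to indifference \cite{GK,RSV}, but much of what they know may never be shared.

Deshpande, Mossel and Sohn \cite{DMS} analyzed a third possibility, suggested by experiments on probability matching \cite{Vulkan}. In their \emph{sampling model}, each agent repeatedly sends her neighbors a draw from her posterior. Under conditions on the signals, every agent in a connected network converges to the pooled posterior. The proof rests on the fact that an agent's limiting posterior can be read off the frequencies of her messages.

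This step fails once the sampler is inexact and the listener does not know how. A person may take a few mental samples and report the most frequent one \cite{Vul}. A language model is run at a temperature that its audience does not see. A listener then cannot tell whether a confident speaker has strong evidence or only a sharp sampler. The second open problem of \cite{DMS} asks how much of their result extends to approximate sampling.

We show that order is a better safeguard than accuracy. Suppose there are $N$ states, so that up to $\log N$ nats of information are at stake. A sampler that is wrong by one percent in total variation can cost one percent of this amount. Now let each agent distort her posterior as severely as she likes, in a way known only to her, but preserve its ranking of the states, ties included. Then $n$ agents lose at most $\log n+2\log\log N+O(1)$ nats each. Apart from conditional independence, nothing is assumed about the signals. The bound is optimal up to the factor $2$ and the additive constant when $n\le\sqrt N$. When all messages are public we find the worst-case loss up to an additive constant.

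The closest earlier work shows that approximate agreement implies approximate accuracy. Frongillo, Neyman and Waggoner \cite{FNW} prove this for two experts whose signals are substitutes. Kong and Schoenebeck \cite{KS} prove it for conditionally independent signals and public announcements, using subadditivity of mutual information. We use their argument in the public case. It does not extend to networks: in Section \ref{subsec:cycle}, four agents withhold one bit each and all lose nearly $\frac12\log N$ nats. Shi et al.\ \cite{Shi} show, in a parity model, that a fixed invertible distortion of probability reports can be undone using labelled data. Our listeners have no labels, and our samplers need not be invertible.

\subsection{Language models with unknown decoders}

Following \cite{DMS}, think of a large language model (LLM) as a Bayesian agent whose signal is its training data. The state is the correct answer to a question, a text of $m$ tokens. Then $\log N$ is of order $m$.

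If every model tempers the probabilities of whole answers, or takes a plurality vote among several answers, our main theorem says that only $O(\log m)$ nats are lost in a fixed network. No model needs to know how the others decode. Tempering one token at a time does not preserve the order of whole answers, and we treat it by a separate argument. For exponential family signals of size $O(m)$ and temperatures in a fixed range, the loss per token still tends to zero (Example \ref{eg:tokens}).

\section{Models and main results}\label{sec:model}

Section \ref{subsec:model} defines the model. Section \ref{subsec:order} states the main theorem and shows that it is nearly sharp. Section \ref{subsec:cont} treats continuous states, where efficiency is often exact. Section \ref{subsec:other} considers samplers that do not preserve order. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

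\subsection{The approximate sampling model}\label{subsec:model}

The state $\theta$ lies in a space $\Theta$ with reference measure $\lambda$. This is either a countable set with counting measure or a Borel subset of $\R^d$ with Lebesgue measure. The prior $\nu$ has density $\pi>0$. There are $n\ge2$ agents at the vertices of a connected undirected graph $G$ of diameter $D$, and $\partial i$ is the set of neighbors of $i$. Loops are allowed, so an agent may or may not remember her own messages.

Agent $i$ receives a signal $S_i\sim\P_i(\cdot\given\theta)$ in a standard Borel space, and $S=(S_1,\dots,S_n)$ has independent components given $\theta$. For continuous $\Theta$ we assume that $\P_i(\cdot\given x)$ has a jointly measurable density $f_i(s\given x)$ with respect to a $\sigma$-finite measure $\mu_i$. Agent $i$ also has a private \emph{type} $\omega_i$, such as her temperature. The types are independent of each other and of $(\theta,S)$.

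At time $t\geq1$, the information and the posterior of agent $i$ are
\[
\HH_i(t):=\sigma\big(S_i,\omega_i,(Y_j(s))_{j\in\partial i,\,s<t}\big),\qquad \nu_i(t):=\law(\theta\given\HH_i(t)).
\]
Using fresh randomness, she sends her neighbors a message $Y_i(t)\sim Q_i(t)$. Here $Q_i(t)$ is an $\HH_i(t)$-measurable probability measure on $\Theta$, and we call the rule that produces it her \emph{sampler}. The model of \cite{DMS} is the case $Q_i(t)=\nu_i(t)$.

Let $\HH_i$ be the completion of $\sigma(\bigcup_t\HH_i(t))$. The posteriors converge to $\nu_i:=\law(\theta\given\HH_i)$ by L\'evy's upward theorem. We write $q_i$ for the density of $\nu_i$, and $p$ for the density of the pooled posterior $\nu_S:=\law(\theta\given S)$. The \emph{loss} of agent $i$ is
\[
\LL_i:=\E\,\KL(\nu_S\,\|\,\nu_i).
\]
Given $S$, the types and messages are independent of $\theta$. So for countable $\Theta$ with $H(\theta)<\infty$,
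\[
\LL_i=H(\theta\given\HH_i)-H(\theta\given S).
\]

The \emph{long-run law} $Q_i$ is the weak limit of $T^{-1}\sum_{t\le T}Q_i(t)$. For infinite $\Theta$ we assume that this limit exists almost surely. For finite $\Theta$ no assumption is needed, since we may take $Q_i$ to be the lexicographically smallest cluster point.

\subsection{Order-preserving samplers}\label{subsec:order}

\begin{defn}\label{def:order}
The sampler of agent $i$ is \emph{order preserving} if, almost surely, $Q_i$ has a density $g_i$ with
\[
\sgn\big(g_i(x)-g_i(y)\big)=\sgn\big(q_i(x)-q_i(y)\big)\quad\text{for $\lambda\otimes\lambda$-a.e.\ }(x,y).
\]
Here $\sgn 0=0$, so ties must be preserved.
\end{defn}

\begin{eg}\label{eg:order}
Let $\Theta$ be finite and $Q_i(t)=\Phi_i(\nu_i(t))$, where $\Phi_i$ is a continuous map of the simplex that preserves equalities and strict inequalities between coordinates. The map may depend on $(S_i,\omega_i)$. Then $Q_i=\Phi_i(\nu_i)$, so the sampler is order preserving. This covers:
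\begin{itemize}
\item tempering, $\Phi(q)(x)\propto q(x)^\beta$ with $\beta>0$;
\item probability weighting, $\Phi(q)(x)\propto w(q(x))$ with $w\geq 0$ continuous and strictly increasing;
\item the plurality vote among $k$ posterior samples, with ties broken uniformly.
\end{itemize}
The parameters $\beta,w,k$ may be private and have any distribution. On $\R^d$, tempering is order preserving if the pooled densities are uniformly bounded and $\theta$ has all moments, as in a nondegenerate Gaussian model (Appendix \ref{sec:omitted}).
\end{eg}

\begin{thm}[Order-preserving samplers are nearly efficient]\label{thm:main}
Let $\Theta$ be countable and let every sampler be order preserving. Then almost surely the posteriors $\nu_1,\dots,\nu_n$ rank the states in the same way. If $|\Theta|=N$, then every agent $i$ satisfies
\begin{equation}\label{eq:main}
\LL_i\le\log n+2\log(1+\log N)+5.
\end{equation}
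For any countable $\Theta$ with $H(\theta)<\infty$,
\begin{equation}\label{eq:main:entropy}
\LL_i\le\log n+3\log\big(1+H(\theta)\big)+8.
\end{equation}
\end{thm}

To see what this means, suppose that the pooled signals determine $\theta$, while each signal alone leaves an enormous number of candidates. The $r$-th most likely state has probability at most $1/r$. So \eqref{eq:main} says that the position of the truth in the common ranking has geometric mean $O(n\log^2N)$.

The proof, in Section \ref{subsec:proof:main}, does not try to recover anyone's sampler. It uses the common ranking to replace $\theta$ by a random state $\theta'$ of nearly the same rank. No single agent can tell $\theta'$ from $\theta$. A maximum entropy argument then shows that all of the signals together cannot be much more informative about $\theta$ than about $\theta'$.

We call the conversation \emph{public} if $G$ is the complete graph with a loop at every vertex.

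\begin{thm}[Sharpness]\label{thm:sharp}
For $n,N\geq2$ let $\Psi:=\log\big(n\log(1+N/n)\big)$.
\begin{enumerate}
\item[(a)] On every connected graph with $n$ vertices there is a model with $N$ states in which $\LL_1\ge\Psi-3$. In it, all agents use one known map $\Phi$ as in Example \ref{eg:order}.
\item[(b)] In a public conversation with $N$ states and order-preserving samplers, $\LL_i\le\Psi+3$ for all $i$.
\end{enumerate}
\end{thm}

For $n\le\sqrt N$ we have $\Psi=\log n+\log\log N+O(1)$. Thus the coefficient of $\log n$ in \eqref{eq:main} is optimal. The best coefficient of $\log\log N$ is $1$ in public conversations. For general networks we know only that it lies between $1$ and $2$.

\subsection{Continuous state spaces}\label{subsec:cont}

A density on $\R^d$ typically has many ties, and the agents agree on all of them. The next theorem says that these are also ties of the pooled posterior.

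\begin{thm}[At most one dimension is lost]\label{thm:cont}
Let $\Theta\subseteq\R^d$ carry Lebesgue measure, and let every sampler be order preserving. Assume $\int f_i(s\given x)\,|\log f_i(s\given x)|\,\mu_i(\rd s)<\infty$ for all $i$ and $x$.
\begin{enumerate}
\item[(a)] Almost surely, for each $i$ there is a Borel function $\psi$ with $p=\psi\circ q_i$ almost everywhere. Hence $\nu_S$ and $\nu_i$ can differ only in the law they assign to the scalar $q_i(\theta)$.
\item[(b)] Suppose that $\Theta=\R^d$, that $\pi$ is $C^1$, and that $f_i(s\given x)=\exp(\langle T_i(s),x\rangle-\kappa_i(x))$. Then $\nu_i=\nu_S$ almost surely for all $i$.
\item[(c)] Suppose that $d\ge2$, that $\Theta$ is bounded, open and connected, and that the signals lie in a compact set $\mathcal S\subset\R^k$. Suppose that each $\log f_i$ is real analytic near $\mathcal S\times\overline\Theta$. Let $\pi\propto e^{P}$, where $P$ is a polynomial of degree at most $4nk+1$. Then for Lebesgue-almost every $P$, we have $\nu_i=\nu_S$ almost surely for all $i$. The exceptional set does not depend on $G$ or on the samplers.
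\end{enumerate}
\end{thm}

In particular, in the Gaussian model of \cite{DMS} with a nondegenerate prior, agents with private temperatures reach the pooled posterior exactly.

\subsection{Samplers that do not preserve order}\label{subsec:other}

We first consider samplers that are accurate in total variation. One example is nucleus sampling, which conditions the posterior on a set of most likely states of mass at least $1-\eps$.

\begin{thm}[The price of total variation error]\label{thm:tv}
Let $|\Theta|=N\geq2$, and suppose that $\TV(Q_i(t),\nu_i(t))\le\eps$ almost surely for all $i$ and $t$. If $\delta:=2(D+1)\eps\in(0,1]$, then
\[
\LL_i\le(n+1)\,\delta\log(2eN/\delta)\quad\text{for all }i.
\]
For every $\eps\in(0,1)$ and every connected graph there is such a model with $\LL_1=\eps\log(N-1)$.
\end{thm}

On a fixed graph the worst-case loss is therefore of order $\eps\log N$ for large $N$. Letting $\eps\to0$ shows that exact sampling is efficient in every finite model.

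For long texts, total variation error is usually close to $1$, and a weaker notion of accuracy is needed. Define the \emph{information withheld} by agent $i$ as
\[
\eta_i:=H(\theta\given Q_i)-H(\theta\given\HH_i).
\]
This is the extra logarithmic loss of someone who sees only her long-run frequencies. For a random vector, write $\Var X:=\E|X-\E X|^2$.

\begin{thm}[The price of withheld information]\label{thm:kl}
Let $\Theta$ be finite. Suppose that the signals have densities $\exp(\langle T_i(s),\phi(x)\rangle-\kappa_i(x))$ for some $\phi:\Theta\to\R^d$. Put $a:=\Var\phi(\theta)$ and $b:=\sum_i(\Var T_i(S_i))^{1/2}$, and assume $b<\infty$. If $\eta_j\le\eta$ for all $j$, then
\[
\LL_i\le3\big(ab^2D^2\eta\big)^{1/3}\quad\text{for all }i.
\]
\end{thm}

\begin{eg}\label{eg:tokens}
In Theorem \ref{thm:kl}, let $\Theta=\mathcal A^m$ for a finite alphabet $\mathcal A$, and suppose that $\Var\phi(\theta)$ and each $\Var T_i(S_i)$ are at most $Cm$. This holds for every prior on $\{\pm1\}^m$ if each agent sees each token flipped independently with a fixed probability in $(0,1/2)$. Appendix \ref{sec:omitted} verifies the following bounds on $\eta_i$.
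\begin{itemize}
\item If always $\KL(\nu_i(t)\,\|\,Q_i(t))\le\eta_0m$, then $\eta_i\le\eta_0m$. The loss per token is then at most $3(CnD)^{2/3}\eta_0^{1/3}$.
\item If agent $i$ raises each next-token distribution to a private power $\beta_i\in[1/2,2]$, then $\eta_i\le\log(4m|\mathcal A|)$. For fixed $G$, $\mathcal A$ and $C$, the loss per token is then $O\big((m^{-1}\log m)^{1/3}\big)$.
\end{itemize}
\end{eg}

Unlike Theorem \ref{thm:main}, a bound in terms of $\eta$ needs an assumption on the signals. This is shown in Section \ref{subsec:cycle}.

\section{Proofs}\label{sec:proof}

We prove the five theorems in order. Two routine lemmas are proved in Appendix \ref{sec:omitted}. The first is used throughout.

\begin{lemma}\label{lem:freq}
The long-run law $Q_i$ is almost surely a function of $(Y_i(t))_{t\geq1}$. It is $\HH_j$-measurable for every $j\in\partial i\cup\{i\}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof:main}

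Agreement follows from the imitation principle of \cite{GK,RSV}, applied to each pair of states. We prove it for both kinds of state space.

\begin{prop}\label{prop:agree}
If every sampler is order preserving, then almost surely, for $\lambda\otimes\lambda$-a.e.\ $(x,y)$, the sign of $q_i(x)-q_i(y)$ does not depend on $i$.
\end{prop}

\begin{proof}
Choose jointly measurable versions of the densities. Put $Z:=p(x)-p(y)$, $Z_i:=q_i(x)-q_i(y)$ and $\sigma_i:=\sgn Z_i$. By Fubini's theorem, for almost every fixed $(x,y)$ the variable $Z$ is integrable, $Z_i=\E[Z\given\HH_i]$, and $\sigma_i=\sgn(g_i(x)-g_i(y))$ almost surely.

Let $i$ and $j$ be neighbors. By Lemma \ref{lem:freq}, $\sigma_j$ is $\HH_i$-measurable, so
\[
\E|Z_j|=\E[Z\sigma_j]=\E[Z_i\sigma_j]\le\E|Z_i|.
\]
Exchanging $i$ and $j$ gives equality. Hence $\sigma_j=\sigma_i$ on $\{Z_i\ne0\}$, and likewise on $\{Z_j\ne0\}$. Elsewhere both signs are zero. The claim follows because $G$ is connected.
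\end{proof}

Among all laws of $(\theta,S)$ with given marginals for $S$ and for each pair $(\theta,S_i)$, a conditionally independent one has the largest entropy. This is an instance of a classical fact about product densities \cite{Csiszar}. Like the proof of efficiency in \cite{MST}, it rests on the additivity of log-likelihoods. We need a stable version with no bound on the likelihood ratios.

\begin{lemma}\label{lem:entropy}
Let $|\Theta|=N$ and $\eps\in(0,1]$. Let $\theta'$ be a $\Theta$-valued random variable, on the same space as $(\theta,S)$, such that
$\TV\big(\law(\theta',S_i),\law(\theta,S_i)\big)\le\eps$ for each $i$. Then
\[
H(\theta'\given S)\le H(\theta\given S)+(n+1)\,\eps\log(2eN/\eps).
\]
\end{lemma}

\begin{proof}
Let $f_i(\cdot\given x)\in[0,N]$ be the density of $\P_i(\cdot\given x)$ with respect to the probability measure $N^{-1}\sum_y\P_i(\cdot\given y)$. Define a smoothed model and its posterior by
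\[
\tilde\pi:=\frac{\pi+\eps/N}{1+\eps},\qquad \tilde f_i:=\frac{f_i+\eps}{1+\eps},\qquad
\tilde p(x\given S):=\frac{\tilde\pi(x)\prod_i\tilde f_i(S_i\given x)}{Z(S)}.
\]
Each of the $n+1$ functions $\log\tilde\pi$ and $\log\tilde f_i$ takes values in an interval of length at most $\log(2N/\eps)$, and involves at most one signal. The normalizer $Z(S)$ does not involve the state. By Gibbs' inequality and the hypothesis,
\[
H(\theta'\given S)\le\E[-\log\tilde p(\theta'\given S)]\le\E[-\log\tilde p(\theta\given S)]+(n+1)\,\eps\log(2N/\eps).
\]
Finally, $\E[-\log\tilde p(\theta\given S)]-H(\theta\given S)=\E\,\KL(\nu_S\,\|\,\tilde p(\cdot\given S))$. By the chain rule, this is at most the divergence of the true law of $(\theta,S)$ from the smoothed one. The ratio of their densities is at most $(1+\eps)^{n+1}$, so the divergence is at most $(n+1)\eps$.
\end{proof}

The next lemma is a form of Birg\'e's histogram approximation for decreasing densities \cite{Birge}. What matters to us is that the partition does not depend on the distribution. For a partition into blocks, let $\bar q$ be the vector obtained by averaging $q$ over each block.

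\begin{lemma}\label{lem:birge}
For $\eps\in(0,1]$ there is a partition of $\{1,\dots,N\}$ into $K\le(4/\eps)\log(1+\eps N)$ intervals $B_1,\dots,B_K$ such that every nonincreasing probability vector $q$ satisfies $\TV(q,\bar q)\le\eps$ and $\KL(q\,\|\,\bar q)\le\eps$.
\end{lemma}

We can now show that agreement on a ranking implies near efficiency, however the agreement was reached.

\begin{prop}\label{prop:static}
Let $|\Theta|=N$, let $S_1,\dots,S_n$ be independent given $\theta$, and let $\GG_i\supseteq\sigma(S_i)$ be any $\sigma$-algebras. Let $R:\{1,\dots,N\}\to\Theta$ be a random bijection that is measurable with respect to every $\GG_i$. Suppose that $\P(\theta=R(r)\given\GG_i)$ is almost surely nonincreasing in $r$ for each $i$. Then
\[
H(\theta\given R)-H(\theta\given S)\le\log n+2\log(1+\log N)+5.
\]
\end{prop}

\begin{proof}
If $n\ge N$, the left side is at most $\log N\le\log n$. So assume $n<N$. Put $\Lambda:=1+\log N$ and $\eps:=1/(2n\Lambda)$, and take the partition of Lemma \ref{lem:birge}. Let $J$ be the index of the block that contains $R^{-1}(\theta)$. Using fresh randomness, draw $\theta'$ uniformly from $R(B_J)$.

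Given $\GG_i$, the ranking $R$ is known. The rank of $\theta$ has a nonincreasing law $q$, and the rank of $\theta'$ has law $\bar q$. Since $S_i$ is $\GG_i$-measurable, the laws of $(\theta',S_i)$ and $(\theta,S_i)$ are within $\eps$ in total variation. This holds for all $i$ with the same $\theta'$, so Lemma \ref{lem:entropy} applies. We also have
\[
H(\theta\given R)\le\log K+\E\log|B_J|,\qquad \E\log|B_J|=H(\theta'\given S,R,J)\le H(\theta'\given S).
\]
Therefore
\[
H(\theta\given R)-H(\theta\given S)\le\log K+(n+1)\,\eps\log(2eN/\eps).
\]
Here $K\le8n\Lambda^2$. Moreover $\log(2eN/\eps)=\Lambda+\log(4n)+\log\Lambda\le3\Lambda$, because $\log(4n)\le\Lambda+1$ and $\log\Lambda\le\Lambda-1$. So the second term is at most $3(n+1)/(2n)\le9/4$. It remains to note that $\log8+9/4<5$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
Agreement is Proposition \ref{prop:agree}. For finite $\Theta$, let $R$ list the states in decreasing order of $q_i$, breaking ties by a fixed order. Almost surely $R$ does not depend on $i$. Proposition \ref{prop:static} with $\GG_i=\HH_i$ gives \eqref{eq:main}, since $H(\theta\given\HH_i)\le H(\theta\given R)$.

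For countable $\Theta$ and $k\ge0$, let $\Theta_k:=\{x:2^k\le1-\log\pi(x)<2^{k+1}\}$, and let $C$ be the index with $\theta\in\Theta_C$. Each nonempty $\Theta_k$ satisfies $1+\log|\Theta_k|\le2^{k+1}$. Under $\P(\cdot\given C=k)$ the signals remain independent given $\theta$, and the posterior of agent $i$ is $\nu_i(\cdot\given\Theta_k)$. These posteriors rank $\Theta_k$ in the same way. Applying Proposition \ref{prop:static} under each conditional measure and averaging gives
\[
H(\theta\given\HH_i,C)-H(\theta\given S,C)\le\log n+2(\E C+1)\log2+5.
\]
The loss $\LL_i$ exceeds the left side by at most $H(C)$. Comparing the law of $C$ with $(2^{-k-1})_{k\geq 0}$ gives $H(C)\le(\E C+1)\log2$. By Jensen's inequality,
\[
(\E C)\log2\le\E\log(1-\log\pi(\theta))\le\log(1+H(\theta)).
\]
Since $3\log2+5<8$, this proves \eqref{eq:main:entropy}.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\paragraph{Part (a)}
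We construct informative signals that never change the ranking. Let $k:=n-1$, $M:=k+N-1$ and $\Theta:=\{k,\dots,M\}$. The prior is
\[
\pi(x):=\frac1{hx},\qquad h:=\sum_{x\in\Theta}\frac1x\ge\log(1+N/k).
\]
Agent $1$ has no signal. For $i\ge2$, let $U_i\in\Theta$ be conditionally independent with $\P(U_i\ge u\given\theta=x)=x/u$ for $x\le u\le M$. Then $\P(U_i=u\given\theta=x)=x\,c(u)\one\{x\le u\}$ for a positive function $c$. Independently for each $i$, let $S_i$ equal $U_i$ with probability $1-\gamma$, and a uniform element of $\Theta$ with probability $\gamma>0$.

The posterior given $S_i=u$ is proportional to $(1-\gamma)c(u)\one\{x\le u\}+\gamma/(Nx)$. Like the prior, it is strictly decreasing. Let $\delta>0$ be the smallest gap between consecutive entries of these finitely many vectors, and define
\[
\Phi(q)(x)\propto1+\sum_y\min\big\{1,(q(x)-q(y))_+/\delta\big\}.
\]
This map is continuous and preserves equalities and strict inequalities. It takes one and the same value on all of the vectors above. By induction on $t$, the messages are independent of $(\theta,S)$ and no posterior ever changes. Hence $\LL_1=I(\theta;S)$, which tends to $I(\theta;U)$ as $\gamma\to0$.

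Let $u:=\min_iU_i$. The posterior given $U$ is proportional to $x^{k-1}\one\{x\le u\}$. As $u\ge k$, its normalizer is at most $u^k/k+u^{k-1}\le2u^k/k$. Therefore
\[
I(\theta;U)\ge\log(hk/2)-\E[k\log(u/\theta)].
\]
For $t\ge1$ we have $\P(u\ge t\theta)\le t^{-k}$, so the expectation is at most $1$. Also $hk\ge(n/2)\log(1+N/n)$. Thus $I(\theta;U)\ge\Psi-\log4-1>\Psi-3$, and it suffices to take $\gamma$ small.\qed

\paragraph{Part (b)}
Let $\YY$ be the completed $\sigma$-algebra of all messages, and put $S_j^+:=(S_j,\omega_j)$. Given $\theta$ and $S^+$, the probability of a finite transcript is a product of $n$ factors, of which the $j$-th depends only on $S_j^+$. So the $S_j^+$ are independent given $\theta$ and the transcript, as observed in \cite{KS}. By L\'evy's upward theorem they are independent given $(\theta,\YY)$.

Define $R$ and $J$ as in Section \ref{subsec:proof:main}, now with $\eps:=1/n$. By Lemma \ref{lem:freq}, $R$ is $\YY$-measurable, so $J$ is a function of $(\theta,\YY)$. Mutual information is subadditive over conditionally independent observations. Hence
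\[
\LL_i\le I(\theta;S^+\given\YY)\le\log K+I(\theta;S^+\given\YY,J)\le\log K+\sum_jI(\theta;S_j^+\given\YY,J).
\]
Listing the states in the order $R$, each summand is at most
\[
\E\log|B_J|-H(\theta\given\HH_j,J)=\E\,\KL(q_j\,\|\,\bar q_j)\le1/n.
\]
Thus $\LL_i\le\Psi+\log4+1\le\Psi+3$.\qed

\subsection{Proof of Theorem \ref{thm:cont}}

\paragraph{Part (a)}
Here we can resample $\theta$ among states of exactly the same rank. Let $\rho(x):=\nu\{y:q_i(y)\le q_i(x)\}$. By Proposition \ref{prop:agree}, the element $\rho$ of $L^1(\nu)$ almost surely does not depend on $i$. It is therefore measurable with respect to every $\HH_i$, and we fix a version of $\rho(x)$ that is jointly measurable in $(\rho,x)$. If $F$ is the distribution function of $q_i$ under $\nu$, then $\rho=F\circ q_i$ and $q_i=F^{-1}\circ\rho$ almost everywhere. So it suffices to show that $p$ is a function of $\rho$.

Let $\Theta_M$ be the set of $x\in\Theta$ at which $|x|$, $|\log\pi(x)|$ and all the integrals in the hypothesis are at most $M$. These sets increase to $\Theta$. Fix $M$ with $\lambda(\Theta_M)>0$. For $X$ uniform on $\Theta_M$, let $K_\rho(x,\cdot)$ be the conditional law of $X$ given $\rho(X)=\rho(x)$, chosen measurably in $(\rho,x)$. The measure
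\[
\Gamma(\rd x,\rd y):=\one_{\Theta_M}(x)\,\lambda(\rd x)\,K_\rho(x,\rd y)
\]
is symmetric and is carried by $\{\rho(x)=\rho(y)\}$. On the event $A:=\{\theta\in\Theta_M\}$, draw $\theta'\sim K_\rho(\theta,\cdot)$ with fresh randomness.

Given $\HH_i$, the law of $(\theta,\theta')$ on $A$ is $q_i(x)\Gamma(\rd x,\rd y)$. This is symmetric, because $q_i$ is a function of $\rho$. So on $A$, the pairs $(\theta,S_i)$ and $(\theta',S_i)$ have the same law. By Bayes' rule,
\[
\Delta:=\log\frac{p(\theta)}{p(\theta')}=\log\pi(\theta)-\log\pi(\theta')+\sum_i\big(\log f_i(S_i\given\theta)-\log f_i(S_i\given\theta')\big).
\]
Every term is integrable on $A$, by the choice of $\Theta_M$ and the equality of laws. Hence $\E[\Delta\one_A]=0$.

Given all signals, types and messages, the law of $(\theta,\theta')$ on $A$ is $p(x)\Gamma(\rd x,\rd y)$. So
\[
\E[e^{-\Delta}\one_A]\le\E\int p(y)\,\Gamma(\rd x,\rd y)=\P(A).
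\]
It follows that $\E[(e^{-\Delta}-1+\Delta)\one_A]\le0$, which forces $\Delta=0$ on $A$. Thus almost surely $p(x)=p(y)$ for $\Gamma$-a.e.\ pair with $p(x)>0$, and by symmetry for $\Gamma$-a.e.\ pair. Consequently $p(x)=\int p(y)K_\rho(x,\rd y)=:\psi_M(\rho(x))$ for almost every $x\in\Theta_M$. Then $p=\limsup_M\psi_M\circ\rho$ almost everywhere on $\Theta$.\qed

\medskip
For the remaining parts, fix $i$ and condition on $\HH_i$. Let $p_s$ be the pooled density when $S=s$, and use the version
\[
q(x):=\int p_s(x)\,\P(S\in\rd s\given\HH_i)
\]
of $q_i$. Call $s$ \emph{compatible} if $p_s$ is almost everywhere a Borel function of $q$. By (a), the conditional law of $S$ is carried by compatible points. It therefore suffices to show that $p_s=p_{s'}$ whenever $s$ and $s'$ are compatible.

\paragraph{Part (b)}
We have $p_s(x)\propto w(x)e^{\langle T(s),x\rangle}$, where $T(s):=\sum_jT_j(s_j)$ and $w:=\pi e^{-\sum_j\kappa_j}$ is positive and $C^1$. The ratio $q/w$ is the Laplace transform of a measure. It is finite almost everywhere, hence everywhere by convexity, and so it is smooth. Thus $q$ is positive and $C^1$.

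Suppose that $s$ and $s'$ are compatible and $v:=T(s)-T(s')\ne0$. Taking $\log(p_s/p_{s'})$ gives $\langle v,x\rangle=\chi(q(x))$ almost everywhere, for a Borel function $\chi$. Choose a line parallel to $v$ on which $q$ is integrable, and a point $z$ on it. By Sard's theorem in one dimension, the restriction of $q$ to this line has a regular value $c\in(0,q(z))$. The restriction takes arbitrarily small values on both sides of $z$. So there are points $x\ne y$ on the line with $q(x)=q(y)=c$, and $\nabla q$ is nonzero at both.

Take small balls around $x$ and $y$ on which $\langle v,\cdot\rangle$ has disjoint ranges. Under $q$, Lebesgue measure on either ball has an image with positive density near $c$. Hence $\chi(c')$ lies in both ranges for almost every $c'$ near $c$, a contradiction.\qed

\paragraph{Part (c)}
Put $\ell_s(x):=\sum_j\log f_j(s_j\given x)$ and $r:=2nk+1$. For distinct $x_1,\dots,x_r\in\Theta$, the linear map $P\mapsto(\nabla P(x_j))_{j\le r}$ is onto $\R^{rd}$. To see this, use the polynomials $\langle e,x-x_j\rangle\prod_{l\ne j}|x-x_l|^2$, which have degree $4nk+1$. Call $P$ \emph{exceptional} if, for some distinct rational points $x_1,\dots,x_r\in\Theta$, some $s,s'\in\mathcal S^n$ and some real $c_1,\dots,c_r$,
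\begin{equation}\label{eq:exceptional}
\nabla P(x_j)=-\nabla\ell_s(x_j)+c_j\nabla(\ell_s-\ell_{s'})(x_j),\qquad j=1,\dots,r.
\end{equation}
For fixed points, the right side is a smooth function of $2nk+r<rd$ parameters, so its range is null. Hence the exceptional polynomials form a null set.

By compactness, $q$ is $C^1$. Suppose that $s$ and $s'$ are compatible and $p_s\ne p_{s'}$. Then $q$ is not constant, so the open set $O:=\{\nabla q\ne0\}$ is nonempty. Near a point of $O$ we may use $q$ as a coordinate. This shows that a $C^1$ function which is almost everywhere a function of $q$ has gradient parallel to $\nabla q$ on $O$. That applies to $P+\ell_s$ and to $\ell_s-\ell_{s'}$. The latter is analytic and not constant, so its gradient is nonzero on a nonempty open subset of $O$. Any $r$ rational points of that subset satisfy \eqref{eq:exceptional}, and so $P$ is exceptional.\qed

\subsection{Proof of Theorem \ref{thm:tv}}\label{subsec:proof:tv}

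Since $\nu_i(t)\to\nu_i$, we have $\TV(Q_i,\nu_i)\le\eps$. For neighbors $i$ and $j$, let $\CC:=\sigma(Q_i,Q_j)$, which lies in $\HH_i\cap\HH_j$. Then
\[
\law(\theta\given\CC)=\E[\nu_i\given\CC]=\E[\nu_j\given\CC],
\]
and by convexity this law is within $\eps$ of both $Q_i$ and $Q_j$. So $\TV(Q_i,Q_j)\le2\eps$ on every edge, and $\TV(\nu_i,\nu_j)\le\delta$ for all $i$ and $j$.

Fix $i$ and draw $\theta'\sim\nu_i$ with fresh randomness. For a measurable set $A$ with sections $A_s:=\{x:(x,s)\in A\}$,
\[
\big|\P((\theta',S_j)\in A)-\P((\theta,S_j)\in A)\big|=\big|\E[\nu_i(A_{S_j})-\nu_j(A_{S_j})]\big|\le\delta.
\]
Also $H(\theta'\given S)\ge H(\theta'\given S,\HH_i)=H(\theta\given\HH_i)$. The upper bound now follows from Lemma \ref{lem:entropy}.

For the lower bound, let $\theta=0$ with probability $1-\eps$, and otherwise let $\theta$ be uniform on $\{1,\dots,N-1\}$. Only agent $2$ has a signal. It equals $\theta$ if $\theta\ne0$, and is uniform on $\{1,\dots,N-1\}$ otherwise. Let every agent always announce $0$. Every posterior gives mass $1-\eps$ to $0$, so the error of this sampler is $\eps$. The messages carry no information, and $\LL_1=I(\theta;S_2)=\eps\log(N-1)$.\qed

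\subsection{Proof of Theorem \ref{thm:kl}}

Small withheld information does not force the agents' posterior means to be close. It does so after everyone is shown a noisy copy of $\phi(\theta)$. This device is known as stochastic localization \cite{Eldan,EM}, and it is used here only in the analysis.

Let $U_r:=r\phi(\theta)+W_r$, where $W$ is a standard Brownian motion in $\R^d$ independent of the model. For a $\sigma$-algebra $\GG$ of the model, put $m_\GG(r):=\E[\phi(\theta)\given\GG,U_r]$, and write $m_i$ for $m_{\HH_i}$. The identity of Guo, Shamai and Verd\'u \cite{GSV}, applied conditionally on $\GG$, states that
\begin{equation}\label{eq:immse}
H(\theta\given\GG)-H(\theta\given\GG,U_s)=\frac12\int_0^s\E|\phi(\theta)-m_\GG(r)|^2\,\rd r.
\end{equation}
For neighbors $i$ and $j$, let $\CC:=\sigma(Q_i,Q_j)$. Subtract \eqref{eq:immse} for $\HH_i$ from \eqref{eq:immse} for $\CC$, and use Pythagoras' theorem. Since $H(\theta\given\CC,U_s)\geq H(\theta\given\HH_i,U_s)$, we get
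\[
\frac12\int_0^s\E|m_i(r)-m_\CC(r)|^2\,\rd r\le H(\theta\given\CC)-H(\theta\given\HH_i)\le\eta.
\]
The same bound holds for $j$. The triangle inequality along a shortest path then gives, for all $i$ and $j$,
\begin{equation}\label{eq:means}
\int_0^s\E|m_i(r)-m_j(r)|^2\,\rd r\le8D^2\eta.
\end{equation}

Fix $i$ and $r$, and draw $\theta'\sim\law(\theta\given\HH_i,U_r)$ with fresh randomness. The posterior of $\theta$ given $(S,U_r)$ has the form
\[
p_r(x)=\exp\Big(\sum_j\langle T_j(S_j),\phi(x)\rangle+u(x,U_r)\Big)\Big/Z(S,U_r),
\]
where $u$ is affine in $U_r$. The pairs $(\theta',U_r)$ and $(\theta,U_r)$ have the same law. By Gibbs' inequality,
\begin{align*}
H(\theta\given\HH_i,U_r)=H(\theta'\given\HH_i,S,U_r)&\le\E[-\log p_r(\theta')]\\
&=H(\theta\given S,U_r)+\sum_j\E\big\langle T_j(S_j),\,m_j(r)-m_i(r)\big\rangle.
\end{align*}
We may center $T_j(S_j)$, because $\E m_j(r)=\E m_i(r)$. By \eqref{eq:immse}, the left side is at least $H(\theta\given\HH_i)-ar/2$. Therefore
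\[
\LL_i\le\frac{ar}2+\sum_j\big(\Var T_j(S_j)\big)^{1/2}\big(\E|m_j(r)-m_i(r)|^2\big)^{1/2}.
\]
Averaging over $r\in[0,s]$ and using \eqref{eq:means} yields $\LL_i\le as/4+bD\sqrt{8\eta/s}$. The infimum over $s>0$ is $3(ab^2D^2\eta/2)^{1/3}$.\qed

\section{Further discussions and future research directions}

Section \ref{subsec:cycle} explains why networks need a different argument from public conversations. Section \ref{subsec:further} returns to the action model and to our assumptions. Section \ref{subsec:open} lists open problems.

\subsection{A comparison of networks and public conversations}\label{subsec:cycle}

An order-preserving sampler withholds at most $\log(1+\log N)$ nats, since a listener can predict the $r$-th ranked state with probability proportional to $1/r$. In a public conversation, the argument of \cite{KS} gives $\LL_i\le\sum_j\eta_j$. One might hope to derive a version of Theorem \ref{thm:main} from these two facts. The second fails badly on networks.

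\begin{eg}
Take the cycle $1,2,3,4$ and the uniform prior on $N=\ell^2$ states, with $\ell\geq2$. Agents $1$ and $3$ receive lists $A_1$ and $A_3$, each consisting of $\theta$ and $\ell-1$ other uniformly chosen states. In a finite opening phase the agents compute $X:=A_1\cup A_3$ and reveal nothing else, using a private protocol in the style of \cite{FKN}. They encode $\Z_3$ by three fixed states.

For each state $x$, the type of agent $4$ contains uniform $r_x\in\Z_3$ and $s_x\in\{1,2\}$, and the type of agent $2$ contains uniform $u_x,u'_x\in\Z_3$. All of these are independent. Agents $2$ and $4$ broadcast them, and do not hear each other. Agents $1$ and $3$ then broadcast, respectively,
\[
s_x\one_{A_1}(x)+r_x+u_x\qquad\text{and}\qquad s_x\one_{A_3}(x)-r_x+u'_x.
\]
To agent $4$ this is pure noise. Agent $2$ removes $u_x$ and $u'_x$, and is left with a pair that is uniform given its sum. The sum is $0$ if $x\notin X$, and uniform on $\{1,2\}$ otherwise. So she learns exactly $X$, which is then relayed to everyone. From then on, all agents sample uniformly from $X$.

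By symmetry, the limiting posteriors are uniform on $A_1$, $X$, $A_3$ and $X$. Thus $\eta_i\le\log2$ for every $i$. On the other hand, $H(\theta\given S)=\E\log|A_1\cap A_3|\le\log2$. So every agent loses at least $\frac12\log N-\log2$.
\end{eg}

Theorem \ref{thm:main} allows an arbitrary opening phase of this kind. It escapes the example because a common ranking makes all posteriors nearly flat on the same blocks, to within $O(1/(n\log N))$.

\subsection{Further discussions on the model}\label{subsec:further}

For $\eps<1/2$, the agents in the lower bound of Section \ref{subsec:proof:tv} always announce their most likely state. So they belong to the action model, and they lose a constant fraction of $\log N$. At any positive temperatures, however small and whether or not they are known, the loss on a fixed network is $O(\log\log N)$. The advantage of sampling over maximizing found in \cite{DMS} therefore does not depend on exact probability matching.

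We have assumed that listeners update correctly. They know the network and the distribution of the types, and only speech is approximate. Our results concern the limit $t\to\infty$ and give no rates.

\subsection{Open problems}\label{subsec:open}

\begin{itemize}
\item What is the best coefficient of $\log\log N$ in \eqref{eq:main} on general networks?
\item Theorem \ref{thm:main} says nothing about a binary state. If the signals are continuous and the private temperatures are independent of them, is the pooled posterior reached exactly?
\item Proposition \ref{prop:agree} uses the preservation of ties. Does \eqref{eq:main} hold for samplers that may break ties, such as reporting the most probable of $k$ draws?
\item Is the exponent $1/3$ in Theorem \ref{thm:kl} optimal?
\end{itemize}

\appendix
\section{Omitted proofs}\label{sec:omitted}

\paragraph{Proof of Lemma \ref{lem:freq}}
By definition, $Q_i$ is $\HH_i$-measurable. For bounded continuous $f$, the variables $f(Y_i(t))-\int f\,\rd Q_i(t)$ are bounded martingale differences in the filtration generated by the signals, the types and all messages. Their averages therefore tend to zero almost surely. Apply this to a countable convergence-determining family of functions. It follows that the empirical laws of $(Y_i(t))_{t\le T}$ have the same weak cluster points as $T^{-1}\sum_{t\le T}Q_i(t)$, and converge whenever these averages do. Every neighbor of $i$ observes the empirical laws.\qed

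\paragraph{Proof of Lemma \ref{lem:birge}}
Let the blocks start at $r_1:=1$ and $r_{k+1}:=r_k+\max\{1,\lfloor\eps r_k\rfloor\}$, and cut the last block at $N$. For $u\geq0$ we have $\max\{1,\lfloor u\rfloor\}\ge(1+u)/3$. So $1+\eps r_{k+1}\ge(1+\eps/3)(1+\eps r_k)$, and hence $(1+\eps/3)^K\le1+\eps N$. Since $\log(1+\eps/3)\ge\eps/4$, the bound on $K$ follows.

Consider the linear functional
\[
F(q):=\sum_B|B|\big(q(\min B)-q(\max B)\big).
\]
Let $q$ be uniform on $\{1,\dots,s\}$. Only a block containing both $s$ and $s+1$ contributes, and such a block has at most $\eps s$ elements. So $F(q)\le\eps$. Every nonincreasing $q$ is a mixture of these uniform laws, so $F(q)\le\eps$ for it as well.

Clearly $\TV(q,\bar q)\le F(q)$. Write $\bar q_B$ for the value of $\bar q$ on $B$. Summing over blocks of positive mass,
\[
\KL(q\,\|\,\bar q)\le\sum_B|B|\,\bar q_B\Big(\frac{q(\min B)}{\bar q_B}-1\Big)\le F(q),
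\]
which completes the proof.\qed

\paragraph{Tempering on $\R^d$ in Example \ref{eg:order}}
Let $q_{i,t}(x):=\E[p(x)\given\HH_i(t)]$. Almost surely these densities are uniformly bounded and converge to $q_i$ almost everywhere. For each $k$, the integral $\int|x|^kq_{i,t}(x)\,\rd x$ is a convergent martingale, so it is almost surely bounded in $t$. Hence $\int_{|x|>M}q_{i,t}^\beta\to0$ as $M\to\infty$, uniformly in $t$. For $\beta\ge1$ this follows from the uniform bound, and for $\beta<1$ from H\"older's inequality with $k$ large. Bounded convergence on balls now gives $q_{i,t}^\beta\to q_i^\beta$ in $L^1$. So $Q_i$ has density proportional to $q_i^\beta$.\qed

\paragraph{The bounds in Example \ref{eg:tokens}}
If $\hat\nu$ is any distribution determined by $Q_i$, Gibbs' inequality gives $\eta_i\le\E\,\KL(\nu_i\,\|\,\hat\nu)$. For the first bound take $\hat\nu=Q_i$, and use the joint convexity and lower semicontinuity of $\KL$.

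For the second, let $\Phi_\beta$ raise every next-token distribution to the power $\beta$ and renormalize it. The posterior $\nu_i$ has full support, so $\Phi_{\beta_i}$ is continuous at $\nu_i$. Thus $Q_i=\Phi_{\beta_i}(\nu_i)$ and $\nu_i=\Phi_\gamma(Q_i)$, where $\gamma:=1/\beta_i$.

Round $\gamma$ down to a multiple $\gamma'$ of $1/(2m)$. There are $3m+1$ possible values of $\gamma'$, and $\alpha:=\gamma'/\gamma\in[1-1/m,1]$. Any probability vector $v$ on $\mathcal A$ satisfies
\[
v(y)\le|\mathcal A|^{1-\alpha}\,\frac{v(y)^\alpha}{\sum_zv(z)^\alpha}.
\]
Multiplying over the $m$ tokens gives $\nu_i\le|\mathcal A|\,\Phi_{\gamma'}(Q_i)$. Let $\hat\nu$ be the average of $\Phi_{\gamma'}(Q_i)$ over all possible values of $\gamma'$. Then $\nu_i\le4m|\mathcal A|\,\hat\nu$, and so $\eta_i\le\log(4m|\mathcal A|)$.\qed

\end{document}
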